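# Finite-Band Rigidity of Unsupervised Spectral Matching on Compact Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unsupervised methods for matching shapes, graphs and latent spaces look for a map that nearly commutes with the Laplacian on a few low-frequency eigenfunctions. Their justification has been that exact commutation at all frequencies characterizes isometries. We prove that finitely many frequencies suffice and that the characterization is stable. For every closed Riemannian template there is a finite band on which the unsupervised loss controls the supervised matching error, up to a global isometry and at a linear rate. The maps need only be measurable, and the source may be any graph or manifold without surplus low eigenvalues. A small loss on this band also forces near-commutation at all higher frequencies. If the source is a manifold of the same dimension and volume, with bounded diameter and Ricci curvature bounded below, a loss of $\varepsilon$ implies mean geodesic distortion $O(\sqrt\varepsilon)$ and, after smoothing, mean strain $O(\sqrt\varepsilon)$. The last exponent is optimal.

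## 1 Introduction

Ovsjanikov et al. (2012) introduced *functional maps*, which represent a correspondence between two shapes by its action on Laplace–Beltrami eigenfunctions. Since isometries commute with the Laplacian, the size of the commutator can serve as a training loss that requires no labels. This loss and its resolvent variant underlie unsupervised deep shape matching (Roufosse et al., 2019; Ren et al., 2019), and are also used to align the latent spaces of neural networks (Fumero et al., 2024). A related family of methods compares heat kernels at pairs of matched points (Mémoli, 2011; Vestner et al., 2017; Aygün et al., 2020; Chowdhury and Needham, 2021).

However, the theorems behind these methods concern a loss that vanishes at every frequency. Arendt et al. (2012) showed that an order isomorphism intertwining two heat semigroups comes from an isometry. Mémoli (2011) showed that his spectral Gromov–Wasserstein distance vanishes only between isometric manifolds, following related constructions of Bérard et al. (1994) and Kasue and Kumura (1994). Melzi et al. (2019) characterized the zeros of an untruncated energy for shapes with equal, simple spectra. In practice the loss is positive, it sees finitely many frequencies, and the map is neither continuous nor bijective. This leaves open whether a small loss says anything about the correspondence.

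Several neighboring questions have been answered. Aflalo et al. (2015) proved noise tolerance for a convex relaxation of graph matching, assuming a simple spectrum and with constants that depend on the number of vertices. Bal and Uhlmann (2013) stably recover an elliptic operator from finitely many of its solutions, given on a known domain in norms that control derivatives. Bosi et al. (2022) obtained doubly logarithmic stability for recovering a manifold from eigenfunctions observed on a small ball. Honda and Peng (2023) used eigenfunctions to build a homeomorphism between a manifold and a space already known to be Gromov–Hausdorff close to it. To our knowledge, no earlier result bounds the error of a general correspondence to a manifold by a bandlimited commutator.

In this paper we prove such bounds. Section 2 defines the loss and specifies how large the band must be. Section 3 shows that the loss on this band controls all other frequencies, and that it identifies the correspondence at a linear rate. Repeated eigenvalues and continuous symmetries are allowed, and the constants do not depend on the source. Section 4 treats manifolds that are not isometric. It shows in particular that the heat kernel at a single time controls geodesic distortion with a Hölder modulus. Section 5 gives examples showing that the strain exponent is optimal and that the curvature assumption is needed. Proofs are given in the appendices.

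### 1.1 Notation

The *template* $M$ is a smooth, closed, connected Riemannian manifold of dimension $n\ge2$, with distance $d$, normalized volume $\mu$ and Laplace–Beltrami operator $\Delta$. We fix a real orthonormal eigenbasis, $-\Delta\varphi_k=\lambda_k\varphi_k$, with $0=\lambda_0<\lambda_1\le\cdots$. We set $E_K=\operatorname{span}\{\varphi_0,\dots,\varphi_K\}$ and $\Phi=(\varphi_0,\dots,\varphi_K)$, and only consider $K$ with $\lambda_K<\lambda_{K+1}$.

A *source* is a probability space $(Y,\nu)$ with a self-adjoint operator $L\le0$ on $L^2(\nu)$ such that $Q_s=e^{sL}$ preserves positivity and $Q_s1=1$. Examples are closed manifolds of any dimension, and graphs or meshes with nonnegative weights. We write $R=(I-L)^{-1}$. For a measurable map $T:Y\to M$, we let $V_Tu=u\circ T$. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $M$, $K$ and the integer $m$ of Definition 2.1.

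## 2 Spectral losses on manifolds

### 2.1 The commutator loss

We measure the failure of $V_T$ to intertwine the resolvents on $E_K$ by

$$
\mathcal L_K(T)=\Big(\sum_{k\le K}\Big\|\Big(R-\frac1{1+\lambda_k}\Big)V_T\varphi_k\Big\|_2^2\Big)^{1/2}.
$$

This is a Hilbert–Schmidt norm, so it does not depend on the eigenbasis. An isometry between two manifolds intertwines all of their spectral filters (see, e.g., Perlmutter et al., 2020, Theorem A.1). Hence isometries have zero loss. Since also $\|R-(1+\lambda_k)^{-1}\|\le1$, we have for $\zeta\in\operatorname{Isom}(M)$

$$
\mathcal L_K(\zeta\circ T)=\mathcal L_K(T),\qquad |\mathcal L_K(T)-\mathcal L_K(T')|\le C\|d(T,T')\|_2. \tag{1}
$$

The usual functional map objectives dominate $\mathcal L_K$. Let $e_0,\dots,e_{K'}$ be orthonormal eigenvectors of $-L$ with eigenvalues $\tau_j$, and let $Z$ be any matrix. By the triangle inequality,

$$
\mathcal L_K(T)\le\Big(\sum_{j,k}(\tau_j-\lambda_k)^2Z_{jk}^2\Big)^{1/2}+\Big(\sum_{k}\Big\|V_T\varphi_k-\sum_jZ_{jk}e_j\Big\|_2^2\Big)^{1/2}. \tag{2}
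$$

The first term is the Laplacian commutativity penalty of the functional map $Z$. The second is the residual of converting $Z$ into a pointwise map by nearest neighbors. If $T$ preserves measure and $Z_{jk}=\langle V_T\varphi_k,e_j\rangle$, its square is the orthogonality defect $\operatorname{tr}(I-Z^\top Z)$.

### 2.2 Admissible bands

The following condition on the band involves only the template.

**Definition 2.1.** Let $m\ge4$ be even. We call $K$ *$m$-admissible* if:

- (a) at every $x\in M$, every $(m-1)$-jet is the jet of a function in $E_K$;
- (b) there is a smooth map $x\mapsto\rho_x\in E_K$ such that $\rho_x$ has zero $(m-1)$-jet at $x$ and $\rho_x\ge d(x,\cdot)^m$ on $M$.

We call $K$ *admissible* if it is $m$-admissible for some $m$.

Condition (a) makes $\Phi$ an immersion and (b) makes it injective. Thus $\Sigma=\Phi(M)$ is a submanifold, and

$$
c\,d(x,x')\le|\Phi(x)-\Phi(x')|\le C\,d(x,x'). \tag{3}
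$$

For 2-jets, (a) says that $\Phi$ is free in the sense of Nash (1956), a property that Wang and Zhu (2015) established for heat kernel embeddings.

**Proposition 2.2.** *For every even $m\ge4$, all sufficiently large $K$ are $m$-admissible.*

The proof is in Appendix A. On the sphere $S^2$, the sixteen harmonics of degree at most three form a 4-admissible band, with $\rho_x(x')$ a multiple of $(1-x\cdot x')^2$. No single $K$ works for all templates, since the first $K$ eigenfunctions of a sufficiently thin torus ignore one coordinate.

## 3 Rigidity of the commutator loss

### 3.1 The role of the low frequencies

The action of a general linear operator on $E_K$ says nothing about its action on higher frequencies. Pointwise maps behave differently.

**Theorem 3.1.** *Let $K$ be $m$-admissible and let $\theta=(m-2)/(m-1)$. For every source, every measurable $T:Y\to M$ and every $u\in C^m(M)$,*

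$$
\|V_Tu-RV_T(I-\Delta)u\|_2\le C\,\mathcal L_K(T)^\theta\,\|u\|_{C^m}. \tag{4}
$$

*Consequently, for every 1-Lipschitz $H:[0,\infty)\to[-1,1]$ and every smooth $u$,*

$$
\|H(-L)V_Tu-V_TH(-\Delta)u\|_2\le C\,\mathcal L_K(T)^\theta\,\|u\|_{W^{m+2n+2,2}}. \tag{5}
$$

*Moreover, if $\mathcal L_K(T_i)\to0$ along any sequence of sources and maps, then $(T_i)_\#\nu_i\to\mu$ weakly.*

The proof is in Appendix B. By Proposition 2.2, $\theta$ can be taken arbitrarily close to one. It cannot exceed one, as taking $u\in E_K$ shows. The argument combines the principle of Korovkin (1953), that positivity lets finitely many test functions control an operator, with a perturbed test function in the spirit of Evans (1989).

Pointwise nonlinearities commute with $V_T$, so the theorem extends to networks. Let $\mathcal N_M$ be a composition of layers $u_i\mapsto\sigma(\sum_jH_{ij}(-\Delta)u_j)$, where the $H_{ij}$ are bounded and Lipschitz and $\sigma$ is smooth and Lipschitz. Let $\mathcal N_Y$ be the same network with $L$ in place of $\Delta$.

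**Corollary 3.2.** *For smooth $u$, we have $\|\mathcal N_Y(V_Tu)-V_T\mathcal N_M(u)\|_2\le C\mathcal L_K(T)^\theta$, where $C$ also depends on $u$ and the network.*

Indeed, all hidden features on $M$ are smooth, so (5) applies at each layer, and the layers on $Y$ are Lipschitz in $L^2(\nu)$. Transferability bounds such as those of Levie et al. (2021) assume consistency of the Laplacians on a band that grows with the desired accuracy. Here one fixed band suffices.

### 3.2 Identifiability of the correspondence

A further assumption is needed to identify the map. The two projections $M\times M\to M$ both have zero loss, and they are not related by an isometry of $M$. The following condition excludes this, and it can be checked by counting eigenvalues. Let $\lambda_*=(\lambda_K+\lambda_{K+1})/2$. We say that a source has *no surplus eigenvalues* if the spectral subspace of $-L$ for $[0,\lambda_*]$ has dimension at most $K+1$.

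**Theorem 3.3.** *Let $K$ be admissible. For every source with no surplus eigenvalues and all measurable $T,T_0:Y\to M$,*

$$
\min_{\zeta\in\operatorname{Isom}(M)}\|d(T,\zeta\circ T_0)\|_{2}\le C\big(\mathcal L_K(T)+\mathcal L_K(T_0)\big).
$$

The proof is in Appendix C. When $T_0$ is the ground truth, the left side is the supervised geodesic error. Thus any map whose loss is at most that of $T_0$ has error at most $2C\mathcal L_K(T_0)$. By (1), the ambiguity $\zeta$ is unavoidable.

For example, let $Y$ be a graph built on a sample from $M$, and let $T_0$ give the hidden positions of its vertices. Suppose that the first $K+2$ eigenvalues and first $K+1$ eigenvectors of the graph are within $\delta$ of their counterparts on $M$; see Calder and García Trillos (2022) for estimates of this kind. For small $\delta$ there are no surplus eigenvalues, and (2) with $Z=I$ gives $\mathcal L_K(T_0)\le C\delta$. Every minimizer of the loss therefore recovers the positions, up to an isometry, with error $O(\delta)$ and a constant independent of the sample size.

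Taking $T_0$ to be an isometry and using (1) gives a two-sided bound, so the linear rate is optimal.

**Corollary 3.4.** *Let $K$ be admissible and let $N$ be isometric to $M$. For every measurable $T:N\to M$,*

$$
c\,\mathcal L_K(T)\le\min_{\zeta\in\operatorname{Isom}(N,M)}\|d(T,\zeta)\|_2\le C\,\mathcal L_K(T).
$$

## 4 Stability between different manifolds

We now ask whether a small loss forces the source itself to be nearly isometric to the template. Riemannian coverings and projections from products have zero loss, so we fix the volume and the dimension. Let $\mathcal C(\kappa,D)$ be the class of closed connected $n$-manifolds $N$ with

$$
\operatorname{Ric}_N\ge-\kappa,\qquad \operatorname{diam}N\le D,\qquad \operatorname{vol}N=\operatorname{vol}M.
$$

We regard $N$ as a source, with $L=\Delta_N$ and $\nu$ its normalized volume. Constants may now also depend on $\kappa$ and $D$.

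### 4.1 Strain and geodesic distortion

The *strain* of a smooth map $F:N\to M$ is $A_F=dF\,dF^*-I$. It has the same eigenvalues as $F^*g_M-g_N$, and we write $|A_F|$ for its operator norm.

**Theorem 4.1.** *Let $K$ be admissible. There is $\varepsilon_0>0$ such that the following holds whenever $N\in\mathcal C(\kappa,D)$, $0<\varepsilon\le\varepsilon_0$, and $T:N\to M$ is measurable with $\mathcal L_K(T)\le\varepsilon$.*

1. *Estimates (4) and (5) hold with $\varepsilon$ in place of $\mathcal L_K(T)^\theta$.*
2. *There is a smooth $C$-Lipschitz map $F:N\to M$ of degree one with*
$$\|d(T,F)\|_2\le C\varepsilon,\qquad\int_N|A_F|\,d\nu\le C\sqrt\varepsilon.$$
3. *The map $T$ nearly preserves geodesic distances:*
$$\iint\big|d(Ty,Ty')-d_N(y,y')\big|\,d\nu(y)\,d\nu(y')\le C\sqrt\varepsilon.$$
*Furthermore, $d_{GH}(M,N)\le C\varepsilon^{1/(4n+2)}$.*

The proof is in Appendix D, which also explains the degree in the nonorientable case. We assume no upper curvature bound and no injectivity radius bound on $N$.

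### 4.2 Heat kernel matching

Fix $t>0$, and let $p_t$ and $q_t$ be the heat kernels of $M$ and $N$ with respect to $\mu$ and $\nu$. The heat kernel Gromov–Wasserstein loss of a coupling $\pi$ of $\nu$ and $\mu$ is

$$
\mathcal G_t(\pi)=\Big(\iint|q_t(y,y')-p_t(x,x')|^2\,d\pi(y,x)\,d\pi(y',x')\Big)^{1/2}.
$$

**Corollary 4.2.** *With constants that also depend on $t$, every $N\in\mathcal C(\kappa,D)$ and every coupling $\pi$ satisfy*

$$
\iint|d_N(y,y')-d(x,x')|\,d\pi\,d\pi\le C\,\mathcal G_t(\pi)^{1/2}.
$$

*If $N$ is isometric to $M$, then*

$$
c\,\mathcal G_t(\pi)^2\le\min_{\zeta\in\operatorname{Isom}(N,M)}\int d(\zeta y,x)^2\,d\pi(y,x)\le C\,\mathcal G_t(\pi)^2.
$$

The proof is in Appendix E. The eigenvalue $\lambda$ enters $\mathcal G_t$ with weight $e^{-t\lambda}$, so one might expect only a logarithmic modulus. This is what happens when the dimensions differ. For a circle $S^1_r$ of small radius $r$, the projection $M\times S^1_r\to M$ has $\mathcal G_t=O(e^{-t/r^2})$ and mean distortion at least $cr^2$.

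## 5 Examples

Let $M=(\mathbb R/2\pi\mathbb Z)^n$ be flat, and fix any $K$. For $0<a\le1/2$ and a positive integer $\omega$, let $N_{a,\omega}$ be the same torus with the metric

$$
(1+a\cos\omega x_1)(dx_1^2+dx_2^2)+dx_3^2+\dots+dx_n^2 .
$$

It has the volume of $M$, bounded diameter, and curvature $O(a\omega^2)$.

**Proposition 5.1.** *For large $\omega$, the identity map $N_{a,\omega}\to M$ has loss at most $Ca\omega^{-2}$. Every smooth $F:N_{a,\omega}\to M$ of nonzero degree has $\int|A_F|\,d\nu\ge a/\pi$. If $a=1/2$, the mean geodesic distortion of the identity stays bounded away from zero as $\omega\to\infty$.*

The proof is in Appendix F. With $a=\omega^{-2}$, the curvature is bounded, the loss is $O(a^2)$ and the strain is at least $a/\pi$. Hence the strain exponent in Theorem 4.1 cannot be improved, even under two-sided curvature bounds. With $a=1/2$, the loss tends to zero but the distortion does not, so the Ricci bound cannot be dropped.

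## 6 Conclusion

We have shown that a finite band, determined by the template alone, makes the commutator loss a certificate for a correspondence. It controls the matching error linearly, commutation at all frequencies almost linearly, and strain at the optimal square-root rate. Our constants are not explicit, and we do not address how to minimize the loss. We also leave open whether $\theta=1$ is possible for arbitrary sources, and whether the exponents in part 3 of Theorem 4.1 are optimal.

## Appendix A. Proof of Proposition 2.2

We use Taylor's theorem in the following form. If $g\in C^m(M)$ has zero $(m-1)$-jet at $x$, then

$$
|\nabla^jg|\le C\|g\|_{C^m}\,d(x,\cdot)^{m-j},\qquad 0\le j\le m. \tag{6}
$$

Let $\operatorname{pr}_K$ be the orthogonal projection onto $E_K$. By Sobolev embedding, $\operatorname{pr}_Ku\to u$ in $C^m$, uniformly over any family that is bounded in every Sobolev space.

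Fix $x$, and choose finitely many smooth functions whose $(m-1)$-jets at $x$ form a basis. For large $K$, the jets of their projections also form a basis. The spanning property is open in $x$ and persists as $K$ grows. By compactness, (a) holds for all $K\ge K_0$.

The jet map from $M\times E_{K_0}$ to the jet bundle is then a surjective bundle map, so it has a smooth right inverse. We obtain operators $\mathcal I_x$ such that $\mathcal I_xu\in E_{K_0}$ has the same $(m-1)$-jet at $x$ as $u$. Here $\mathcal I_xu$ is a linear function of that jet, with coefficients smooth in $x$.

For (b), choose a smooth embedding $\iota$ of $M$ in a Euclidean space, scaled so that $b_x=|\iota(x)-\iota(\cdot)|^m\ge2d(x,\cdot)^m$. Since $m$ is even, $b_x$ is smooth in both variables. Put $r_x=b_x-\operatorname{pr}_Kb_x$ and

$$
\rho_x=\operatorname{pr}_Kb_x+\mathcal I_xr_x=b_x-(r_x-\mathcal I_xr_x).
$$

Then $\rho_x\in E_K$ depends smoothly on $x$ and has zero $(m-1)$-jet at $x$. By (6), $|r_x-\mathcal I_xr_x|\le C\|r_x\|_{C^m}d(x,\cdot)^m$, with $C$ independent of $K$. Since $\sup_x\|r_x\|_{C^m}\to0$, we get $\rho_x\ge d(x,\cdot)^m$ for large $K$. ∎

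## Appendix B. Proof of Theorem 3.1

We first show that every $C^m$ function is an upper envelope of bandlimited functions that touch it to high order.

**Lemma B.1.** *Let $\|u\|_{C^m}\le1$. There are $a_x\in E_K$ with $\|a_x\|_2\le C$ and $\|a_x-a_{x'}\|_2\le Cd(x,x')$ such that $g_x=u-a_x$ satisfies*

$$
g_x(x)=0,\qquad g_x\ge d(x,\cdot)^m,\qquad|(I-\Delta)g_x|\le Cd(x,\cdot)^{m-2}.
$$

*Proof.* Using (a), construct $\mathcal I_x$ with values in $E_K$ as in Appendix A. By (6), $|u-\mathcal I_xu|\le C_0d(x,\cdot)^m$. Take $a_x=\mathcal I_xu-(C_0+1)\rho_x$. This is Lipschitz in $x$ because the $(m-1)$-jet of $u$ is. The lower bound on $g_x$ follows from (b), and the last bound follows from (6). ∎

*Proof of Theorem 3.1.* Write $V=V_T$ and $\varepsilon=\mathcal L_K(T)$, and note that $\varepsilon\le C$. For $a\in E_K$ define

$$
\hat a=RV(I-\Delta)a,\qquad w_a=\hat a-Va,\qquad w=\Big(\sum_{k\le K}w_{\varphi_k}^2\Big)^{1/2}.
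$$

For all functions on $Y$ that depend linearly on $a$, we fix representatives on a basis of $E_K$ and extend linearly. Then

$$
|w_a|\le\|a\|_2\,w\quad\text{pointwise},\qquad\|w\|_2\le(1+\lambda_K)\varepsilon.
$$

Let $\|u\|_{C^m}\le1$, take $a_x$ from Lemma B.1, and set

$$
U(y)=\max_{x\in M}\hat a_x(y).
$$

This equals the supremum over a countable dense set of $x$, so it is measurable, and it lies in $L^2(\nu)$. The choice $x=Ty$ gives

$$
U(y)\ge u(Ty)+w_{a_{Ty}}(y)\ge Vu(y)-Cw(y). \tag{7}
$$

Fix $y$, let $x^*$ be a maximizer, and put $r=d(x^*,Ty)$. Since $U(y)=u(Ty)-g_{x^*}(Ty)+w_{a_{x^*}}(y)$, the first inequality in (7) yields

$$
r^m\le g_{x^*}(Ty)\le w_{a_{x^*}-a_{Ty}}(y)\le Cr\,w(y).
$$

Hence $r^{m-2}\le Cw(y)^\theta$, and Lemma B.1 gives

$$
[(I-\Delta)a_{x^*}](Ty)\le[(I-\Delta)u](Ty)+Cw(y)^\theta. \tag{8}
$$

Next we show that $U$ is a subsolution. Each $\hat a$ lies in the domain of $L$, with $(I-L)\hat a=V(I-\Delta)a$. As $E_K$ is finite dimensional, there are functions $\eta_s\ge0$, with $\|\eta_s\|_2\to0$ as $s\to0$, such that

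$$
\big|s^{-1}(\hat a-e^{-s}Q_s\hat a)-V(I-\Delta)a\big|\le\|a\|_2\,\eta_s\qquad\text{for all }a\in E_K.
$$

By positivity, $Q_sU\ge Q_s\hat a_x$ almost everywhere for each $x$. Using a countable dense set and continuity in $x$, this holds for all $x$ simultaneously outside one null set. At a point $y$ outside this set we take $x=x^*$, for which $U(y)=\hat a_{x^*}(y)$. Together with (8), this gives

$$
s^{-1}(I-e^{-s}Q_s)U\le V(I-\Delta)u+Cw^\theta+C\eta_s\quad\text{a.e.}
$$

The inverse of the operator on the left is $s\sum_{j\ge0}e^{-js}Q_{js}$, which preserves positivity. By the spectral theorem, it has norm at most $2$ for $s\le1$ and converges strongly to $R$. Applying it and letting $s\to0$, we obtain $U\le RV(I-\Delta)u+CRw^\theta$. Combining this with (7), and repeating the argument for $-u$, gives

$$
|Vu-RV(I-\Delta)u|\le C(w+Rw^\theta)\quad\text{a.e.}
$$

Since $\|Rw^\theta\|_2\le\|w\|_2^\theta$, this proves (4).

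For (5), note that for $\tau,\lambda\ge0$,

$$
|H(\tau)-H(\lambda)|\le\min(2,|\tau-\lambda|)\le3(1+\lambda)^2\Big|\frac1{1+\tau}-\frac1{1+\lambda}\Big|.
$$

Apply (4) to $\varphi_j$, using the Sobolev bound $\|\varphi_j\|_{C^m}\le C(1+\lambda_j)^{(m+n)/2}$. The spectral theorem gives

$$
\|(H(-L)-H(\lambda_j))V\varphi_j\|_2\le C\varepsilon^\theta(1+\lambda_j)^{1+(m+n)/2}.
$$

Now expand $u$ in the eigenbasis and use Cauchy–Schwarz. This gives (5), since $\sum_j(1+\lambda_j)^{-n}<\infty$ by Weyl's law.

Finally, $R$ preserves integrals, so (4) implies $|\int\Delta u\,d(T_\#\nu)|\le C\varepsilon^\theta\|u\|_{C^m}$. Every smooth $v$ has the form $\int v\,d\mu+\Delta u$ with $u$ smooth, and weak convergence follows. ∎

## Appendix C. Proof of Theorem 3.3

For a smooth map $F:N\to M$, define the *defect* $\mathcal D_Fu=\Delta_N(u\circ F)-(\Delta u)\circ F$. By the chain rule,

$$
\mathcal D_Fu=\langle(\nabla^2u)\circ F,A_F\rangle+\langle(\nabla u)\circ F,\operatorname{tr}\nabla dF\rangle. \tag{9}
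$$

In particular, $\mathcal D_Fu(y)$ is a linear function of the 2-jet of $u$ at $F(y)$.

Let $\Gamma=\operatorname{diag}((1+\lambda_k)^{-1})_{k\le K}$. Let $\mathcal B$ be the space of matrices commuting with $\Gamma$, with the Frobenius norm. Each isometry $\zeta$ determines an orthogonal $B_\zeta\in\mathcal B$ by $\Phi\circ\zeta=B_\zeta\Phi$. These matrices form a compact group $G$, which is therefore a submanifold of $\mathcal B$.

**Lemma C.1.** *For every $b$ there are $C$ and a weak neighborhood $\mathcal U$ of $\mu$ such that, for all $B\in\mathcal B$ with $|B|\le b$ and all probability measures $\mu'\in\mathcal U$,*

$$
\operatorname{dist}(B,G)\le C\,\|\operatorname{dist}(B\Phi,\Sigma)\|_{L^2(\mu')}.
$$

*Proof.* Otherwise there are $\mu_i\to\mu$ and $B_i\to B$ with $\delta_i=\operatorname{dist}(B_i,G)>0$ and

$$
\|\operatorname{dist}(B_i\Phi,\Sigma)\|_{L^2(\mu_i)}=o(\delta_i). \tag{10}
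$$

Since $\mu$ has full support, $B\Phi(M)\subset\Sigma$. Thus $B\Phi=\Phi\circ F$ for a smooth $F:M\to M$. As $B\in\mathcal B$, each $\varphi_k\circ F$ lies in the $\lambda_k$-eigenspace, so $\mathcal D_F$ vanishes on $E_K$. By (9) and (a), $A_F=0$. So $F$ is a Riemannian covering of $M$ by itself, and comparing volumes shows that it is an isometry. Hence $B\in G$ and $\delta_i\to0$.

Let $B_{\zeta_i}$ be a nearest point of $G$ to $B_i$. Replace $(B_i,\mu_i)$ by $(B_iB_{\zeta_i}^{-1},(\zeta_i)_\#\mu_i)$. This preserves $\delta_i$ and (10). It also preserves the convergence $\mu_i\to\mu$, because isometries preserve $\mu$ and the Wasserstein distance. We may therefore assume that $B_i=I+\delta_iX_i$ and $X_i\to X\in\mathcal B$, where $|X|=1$ and $X\perp T_IG$.

Uniformly in $x$, the quotient $\delta_i^{-1}\operatorname{dist}(B_i\Phi(x),\Sigma)$ converges to the length of the component of $X\Phi(x)$ normal to $\Sigma$. By (10) this component vanishes. So $X\Phi=d\Phi(\xi)$ for a smooth vector field $\xi$.

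Each $\xi\varphi_k$ then lies in the $\lambda_k$-eigenspace, so $[\Delta,\xi]$ vanishes on $E_K$. Now $[\Delta,\xi]u$ equals $2\langle\nabla\xi,\nabla^2u\rangle$ plus first-order terms. By (a), the symmetric part of $\nabla\xi$ is zero, and the flow $\zeta_s$ of $\xi$ consists of isometries. Therefore $X=\frac{d}{ds}B_{\zeta_s}|_{s=0}\in T_IG$, a contradiction. ∎

*Proof of Theorem 3.3.* Put $\varepsilon=\mathcal L_K(T)+\mathcal L_K(T_0)$. Since $M$ is bounded, we may assume that $\varepsilon$ is smaller than any fixed constant. Let $\Pi$ be the spectral projection of $-L$ for $[0,\lambda_*]$. The spectral theorem gives

$$
\|(I-\Pi)V_T\Phi\|_2\le C\mathcal L_K(T), \tag{11}
$$

and likewise for $T_0$.

By Theorem 3.1, $\mu_0=(T_0)_\#\nu$ lies in any prescribed weak neighborhood of $\mu$ once $\varepsilon$ is small. Hence the Gram matrices of $(V_{T_0}\varphi_k)_{k\le K}$ and $(\Pi V_{T_0}\varphi_k)_{k\le K}$ are at least $\frac12I$. There are no surplus eigenvalues, so the second family is a basis of the range of $\Pi$. Thus $\Pi V_T\Phi=B'\,\Pi V_{T_0}\Phi$ for a matrix with $|B'|\le C$. By (11),

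$$
\|V_T\Phi-B'V_{T_0}\Phi\|_2\le C\varepsilon. \tag{12}
$$

Apply $R$ to the function in (12). Since $RV_T\Phi=\Gamma V_T\Phi+O(\varepsilon)$ in $L^2$, and likewise for $T_0$, we find

$$
\|(\Gamma B'-B'\Gamma)V_{T_0}\Phi\|_2\le C\varepsilon.
$$

The Gram bound gives $|\Gamma B'-B'\Gamma|\le C\varepsilon$. Deleting the entries of $B'$ that connect distinct eigenvalues therefore yields $B\in\mathcal B$ with $|B-B'|\le C\varepsilon$, and (12) holds for $B$.

Since $V_T\Phi$ takes values in $\Sigma$, we get $\|\operatorname{dist}(B\Phi,\Sigma)\|_{L^2(\mu_0)}\le C\varepsilon$. Lemma C.1 provides $\zeta$ with $|B-B_\zeta|\le C\varepsilon$. Hence $\|\Phi\circ T-\Phi\circ\zeta\circ T_0\|_2\le C\varepsilon$, and (3) completes the proof. ∎

## Appendix D. Proof of Theorem 4.1

We use three standard facts about closed connected $n$-manifolds with $\operatorname{Ric}\ge-\kappa$ and diameter at most $D$. Their constants depend only on $n,\kappa,D$.

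- **(F1)** For $r\le1$, $\nu(B(y,r))\ge cr^n$. This follows from the Bishop–Gromov inequality.
- **(F2)** $\|Q_1f\|_\infty+\|\nabla Q_1f\|_\infty\le C\|f\|_2$. This combines the heat kernel bound of Li and Yau (1986) with the reverse Poincaré inequality (Bakry et al., 2014, Section 4.7).
- **(F3)** For $h\ge0$, $\iint(\int_{\gamma_{yy'}}h)\,d\nu\,d\nu\le C\int h\,d\nu$, where $\gamma_{yy'}$ is a minimizing geodesic. This is the segment inequality of Cheeger and Colding (1996). It implies the Poincaré inequality $\|f-\int f\,d\nu\|_1\le C\|\nabla f\|_1$.

**Step 1: smoothing the map.** We project an eigenfunction map onto $\Sigma$, as in Honda and Peng (2023). Let $\Pi$ be the spectral projection of $-\Delta_N$ for $[0,\lambda_*]$. Put $\psi_k=\Pi V_T\varphi_k$ and $\Psi=(\psi_0,\dots,\psi_K)$. By the spectral theorem,

$$
\|\Psi-\Phi\circ T\|_2\le C\varepsilon,\qquad\|(\Delta_N+\lambda_k)\psi_k\|_2\le C\varepsilon. \tag{13}
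$$

Every $f$ in the range of $\Pi$ equals $Q_1f'$ with $\|f'\|_2\le e^{\lambda_*}\|f\|_2$. Hence (F2) bounds $\Psi$, $\nabla\Psi$, $\Delta_N\Psi$ and $\nabla\Delta_N\Psi$ uniformly. For any linear combination $\psi$ of the $\psi_k$ with bounded coefficients, Bochner's formula then gives

$$
\Delta_N|\nabla\psi|^2\ge2|\nabla^2\psi|^2-C. \tag{14}
$$

Integrating, we obtain $\|\nabla^2\Psi\|_2\le C$.

The function $\operatorname{dist}(\Psi,\Sigma)$ is $C$-Lipschitz and has $L^2$ norm at most $C\varepsilon$. By (F1), it is at most $C\varepsilon^{2/(n+2)}$ everywhere. For small $\varepsilon_0$, the map $\Psi$ thus takes values in a fixed compact tubular neighborhood of $\Sigma$. Define $F(y)$ by letting $\Phi(F(y))$ be the point of $\Sigma$ nearest to $\Psi(y)$, and put $W=\Psi-\Phi\circ F$. Then $\|W\|_2\le C\varepsilon$, and (3) and (13) give $\|d(T,F)\|_2\le C\varepsilon$.

Both $F$ and $W$ are fixed smooth functions of $\Psi$. Therefore

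$$
|dF|+|\Delta_NW|\le C,\qquad\|\nabla dF\|_2\le C,\qquad|\nabla(v\circ F)|+|\Delta_N(v\circ F)|\le C\|v\|_{C^2} \tag{15}
$$

for all $v\in C^2(M)$. Integration by parts gives

$$
\|\nabla W\|_2^2\le\|W\|_2\|\Delta_NW\|_2\le C\varepsilon. \tag{16}
$$

**Step 2: the defect is weakly small.** By (15) and the product rule,

$$
\|(I-\Delta_N)((v\circ F)f)\|_2\le C\|v\|_{C^2}\|(I-\Delta_N)f\|_2.
$$

By duality, for $h\in L^2(\nu)$,

$$
\|R((v\circ F)h)\|_2\le C\|v\|_{C^2}\|Rh\|_2. \tag{17}
$$

For $k\le K$ we have $\mathcal D_F\varphi_k=(\Delta_N+\lambda_k)(\psi_k-W_k)$. Since $R(\Delta_N+\lambda_k)$ is bounded, (13) gives $\|R\mathcal D_F\varphi_k\|_2\le C\varepsilon$.

Let $u\in C^4(M)$. By (a), the 2-jet map on $E_K$ has a smooth right inverse. So there are functions $v_k$ with $\|v_k\|_{C^2}\le C\|u\|_{C^4}$ such that $\sum_kv_k(x)\varphi_k$ has the same 2-jet at $x$ as $u$. By (9), $\mathcal D_Fu=\sum_k(v_k\circ F)\mathcal D_F\varphi_k$. Determining an operator from finitely many solutions in this way is the idea used by Bal and Uhlmann (2013). Now (17) gives

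$$
\|R\mathcal D_Fu\|_2\le C\varepsilon\|u\|_{C^4}. \tag{18}
$$

We have $R\mathcal D_Fu=RV_F(I-\Delta)u-V_Fu$, and replacing $F$ by $T$ changes this by at most $C\varepsilon\|u\|_{C^3}$ in $L^2$. This proves (4) with rate $\varepsilon$. Estimate (5) follows as in Appendix B, which proves part 1.

**Step 3: the strain.** We combine (18) with the almost subharmonicity of squared gradients, a device used by Cheeger and Naber (2015). Let $u=\varphi_k\pm\varphi_l$ and $\psi=\psi_k\pm\psi_l$ with $k,l\le K$. Define

$$
S=|\nabla(u\circ F)|^2-|\nabla u|^2\circ F,\qquad S'=|\nabla\psi|^2-|\nabla u|^2\circ F.
$$

Since $S=\frac12\mathcal D_F(u^2)-(u\circ F)\mathcal D_Fu$, estimates (17) and (18) give $\|RS\|_2\le C\varepsilon$. Hence $\|Q_sS\|_2\le C\varepsilon/s$ for $0<s\le1$. By (16), $\|S-S'\|_2\le C\sqrt\varepsilon$.

By (14) and (15), $\Delta_NS'\ge-C_1$. So $Q_sS'-S'+C_1s$ is nonnegative, and its integral is $C_1s$. It follows that $\|S'\|_1\le\|Q_sS'\|_1+2C_1s$, and therefore

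$$
\|S\|_1\le C(\sqrt\varepsilon+\varepsilon/s+s).
$$

Take $s=\sqrt\varepsilon$. We have $S=\langle A_F\nabla u,\nabla u\rangle$, with the gradients evaluated at $F(y)$, and the vectors $\nabla\varphi_k$ span each tangent space uniformly. Polarization gives

$$
\int_N|A_F|\,d\nu\le C\sqrt\varepsilon. \tag{19}
$$

**Step 4: the degree.** The Jacobian $J=\det dF$ is a section of the flat line bundle $\operatorname{or}_N\otimes F^*\operatorname{or}_M$. If this bundle is trivial, $J$ is a function on $N$. Otherwise it is an odd function on a connected double cover of $N$. That cover has the same Ricci bound and diameter at most $4D$, and we carry out the next estimate there.

Since $J^2=\det(I+A_F)$ and $|dF|\le C$, we have $|1-J^2|\le C|A_F|$. Also $\|\nabla J\|_2\le C$ by (15). As in Modica and Mortola (1977),

$$
\|\nabla(3J-J^3)\|_1\le3\|1-J^2\|_2\|\nabla J\|_2\le C\varepsilon^{1/4}.
$$

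Moreover, $\|(3J-J^3)-2J\|_1\le C\sqrt\varepsilon$. By the Poincaré inequality, $J$ is within $C\varepsilon^{1/4}$ in $L^1$ of its mean $\bar J$. Hence $\big||\bar J|-1\big|\le C\varepsilon^{1/4}$.

For small $\varepsilon_0$, this rules out an odd $J$. So the bundle is trivial, and $F$ has an integer degree, namely the signed number of preimages of any regular value. As the volumes agree, the degree equals $\bar J$ and must be $\pm1$. We choose the trivialization so that it is $1$. This proves part 2.

We also obtain $F_\#(J\nu)=\mu$ and $\int(1-J)\,d\nu=0$. Therefore

$$
\|F_\#\nu-\mu\|_{TV}\le\|1-J\|_1=2\|(J-1)_+\|_1\le C\sqrt\varepsilon. \tag{20}
$$

**Step 5: geodesic distances.** Since $|dF|\le1+|A_F|$, we have

$$
d(Fy,Fy')\le d_N(y,y')+\int_{\gamma_{yy'}}|A_F|.
$$

By (F3) and (19), the positive part of $d(Fy,Fy')-d_N(y,y')$ has mean at most $C\sqrt\varepsilon$.

For the negative part, let $\Omega\subset M$ be the set of regular values with exactly one preimage. Every regular value has at least one preimage. By Sard's theorem and the area formula,

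$$
\mu(M\setminus\Omega)\le\int|J|\,d\nu-1\le C\sqrt\varepsilon.
$$

By (20), also $\nu(N\setminus F^{-1}\Omega)\le C\sqrt\varepsilon$.

Define the measure $\alpha=F_\#(|\operatorname{adj}dF|\,\nu)$, where $\operatorname{adj}$ is the adjugate. The norm $|\operatorname{adj}dF|$ is the product of the $n-1$ largest singular values of $dF$, so it is within $C|A_F|$ of one. Hence $\|\alpha-\mu\|_{TV}\le C\sqrt\varepsilon$.

For a 1-Lipschitz function $f$ on $N$, set

$$
\bar f(x)=\sum_{F(y)=x}f(y)\operatorname{sgn}J(y).
$$

Then $\bar f\mu=F_\#(fJ\nu)$, and $\bar f=f\circ F^{-1}$ on $\Omega$. For a smooth vector field $X$ on $M$, the Piola identity reads $J\,(\operatorname{div}X)\circ F=\operatorname{div}(\operatorname{adj}(dF)\,X\circ F)$. Integrating by parts on $N$ gives

$$
\Big|\int\bar f\operatorname{div}X\,d\mu\Big|\le\int|X|\,d\alpha.
$$

Let $P_s=e^{s\Delta}$. The Hodge heat semigroup $\vec P_s$ on vector fields of $M$ satisfies $\operatorname{div}\vec P_sX=P_s\operatorname{div}X$. By Bochner's formula, it also satisfies $|\vec P_sX|\le e^{Cs}P_s|X|$. Testing the last display with $\vec P_sX$ shows that $|\nabla P_s\bar f|\le e^{Cs}P_s\alpha$, where $P_s\alpha$ denotes the density with respect to $\mu$.

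Integrate this bound along minimizing geodesics, and let $s\to0$ along a sequence. Do so for $f=d_N(z,\cdot)$, with $z$ ranging over a countable dense set. Since $P_s\bar f\to\bar f$ almost everywhere, we obtain for almost all $x,x'\in\Omega$

$$
d_N(F^{-1}x,F^{-1}x')\le d(x,x')+\liminf_{s\to0}\int_{\gamma_{xx'}}(P_s\alpha-1)_+ .
$$

By Fatou's lemma and (F3) on $M$, the last term has $\mu\otimes\mu$ integral at most $C\|\alpha-\mu\|_{TV}\le C\sqrt\varepsilon$.

The measure $\mu|_\Omega$ is the image of $J\nu|_{F^{-1}\Omega}$. Distances are bounded, so replacing $J$ by $1$ and $F^{-1}\Omega$ by $N$ costs at most $C\sqrt\varepsilon$. Altogether,

$$
\iint|d(Fy,Fy')-d_N(y,y')|\,d\nu\,d\nu\le C\sqrt\varepsilon.
$$

Replacing $F$ by $T$ costs a further $C\varepsilon$.

Finally, the integrand above is $C$-Lipschitz on $N\times N$. By (F1), its maximum is at most $C\varepsilon^{1/(4n+2)}$. Since $F$ is onto, this bounds $d_{GH}(M,N)$ and proves part 3. ∎

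## Appendix E. Proof of Corollary 4.2

Fix an admissible $K$, and write $\mathcal G=\mathcal G_t(\pi)$. On $L^2(\pi)$, the operators with kernels $p_t(x,x')$ and $q_t(y,y')$ differ by at most $\mathcal G$ in norm. Apply both to $\varphi_k(x)$, and let $\bar\varphi_k(y)$ be the conditional mean of $\varphi_k(x)$ given $y$. We find

$$
\|e^{-t\lambda_k}\varphi_k(x)-(Q_t\bar\varphi_k)(y)\|_{L^2(\pi)}\le\mathcal G.
$$

Splitting this function into its conditional mean given $y$ and the orthogonal remainder gives

$$
\|(Q_t-e^{-t\lambda_k})\bar\varphi_k\|_2\le\mathcal G,\qquad\|\varphi_k(x)-\bar\varphi_k(y)\|_{L^2(\pi)}\le e^{t\lambda_k}\mathcal G.
$$

For $\tau\ge0$ and $k\le K$ we have $|(1+\tau)^{-1}-(1+\lambda_k)^{-1}|\le C|e^{-t\tau}-e^{-t\lambda_k}|$. Hence $\|(R-(1+\lambda_k)^{-1})\bar\varphi_k\|_2\le C\mathcal G$.

Let $\bar\Phi=(\bar\varphi_k)_{k\le K}$. Choose $T(y)$ measurably so that $\Phi(Ty)$ is a point of $\Sigma$ nearest to $\bar\Phi(y)$. Then $|\Phi(Ty)-\bar\Phi(y)|\le|\Phi(x)-\bar\Phi(y)|$ for all $x$. With (3), this gives

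$$
\mathcal L_K(T)+\|d(Ty,x)\|_{L^2(\pi)}\le C\mathcal G.
$$

The first claim now follows from part 3 of Theorem 4.1 when $\mathcal G$ is small, and from the diameter bounds otherwise. In the isometric case, the upper bound follows from Corollary 3.4. The lower bound holds because $q_t(y,y')=p_t(\zeta y,\zeta y')$ for every isometry $\zeta$, and $p_t$ is Lipschitz. ∎

## Appendix F. Proof of Proposition 5.1

Write $N=N_{a,\omega}$ and $h=1+a\cos\omega x_1$, so that $\Delta_N=h^{-1}(\partial_1^2+\partial_2^2)+\sum_{j\ge3}\partial_j^2$. We may compute the loss in the basis $\varphi=e^{i\ell\cdot x}$, with $\lambda=|\ell|^2\le\lambda_K$. Put $\beta=\ell_1^2+\ell_2^2$.

For large $\omega$, the equation $(\partial_1^2+\partial_2^2)\chi=\varphi\cos\omega x_1$ has a solution that is a sum of two Fourier modes, with $\|\chi\|_\infty\le C\omega^{-2}$. Direct computation gives

$$
(\Delta_N+\lambda)\varphi=a\beta h^{-1}\varphi\cos\omega x_1=a\beta(\Delta_N+\lambda-\beta)\chi.
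$$

Since $R-(1+\lambda)^{-1}=(1+\lambda)^{-1}R(\Delta_N+\lambda)$, and $R(\Delta_N+\lambda-\beta)$ is bounded, the loss of the identity is at most $Ca\omega^{-2}$.

A map $F$ of nonzero degree between tori is injective on fundamental groups. It therefore sends each $x_2$-circle, whose length is $2\pi\sqrt h$, to a loop of length at least $2\pi$. By Jensen's inequality, the mean of $|dF|^2$ over that circle is at least $1/h$. So the mean of $|A_F|$ is at least $(1/h-1)_+$. As $d\nu=h\,d\mu$,

$$
\int|A_F|\,d\nu\ge\int(1-h)_+\,d\mu=a/\pi.
$$

Finally, let $a=1/2$. Consider two points whose displacement has $x_2$-component $v\in[1,\pi]$ and remaining components of total length at most $v/10$. Join them by moving to the nearest minimum of $h$, then along $x_2$, and then straight to the endpoint. This path has length at most

$$
\big(\sqrt{1/2}+\sqrt{3/2}/10\big)v+O(1/\omega)\le0.83\,v+O(1/\omega),
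$$

while their distance in $M$ is at least $v$. The $\nu\otimes\nu$ measure of such pairs is bounded below independently of $\omega$, which proves the last claim. ∎
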